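\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}
\begin{frontmatter}

\title{Storing Minimal Consecutive Cycles in Hopfield-type Networks: Sharp Growth of the Feedback Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Dangelmayr and Oprea showed that the pseudoinverse learning rule stores a simple minimal consecutive binary cycle in a feedforward chain with feedback to one neuron. We determine how large the feedback weights can be. If $W(N)$ is the largest absolute value of a weight over all such cycles with at most $N$ neurons, then
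$$
\log W(N)=\sqrt N\,\exp\Big(-\big(\tfrac1{\sqrt8}+o(1)\big)\sqrt{\log N\log\log N}\Big).
$$
The connectivity matrix of these cycles is unique, so the lower bound applies to every learning rule that satisfies the linear transition conditions exactly on the given neurons. Cycles attaining the bound are built from disjoint arithmetic progressions. For the upper bound, we attach residue classes with small overlap to an arbitrary binary vector, and extend to such classes the sharp estimate in the Erd\H{o}s--Stein problem. The same formula holds for the pseudoinverse weights when composite minimal consecutive cycles are included, whereas minimal simple cycles that are not consecutive can force weights exponential in $N$. For simple minimal consecutive cycles of length at most $p$, the largest weight is $\exp(p^{(\log3+o(1))/\log\log p})$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
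A network that generates a rhythm is specified by its wiring diagram and by the strengths of its synapses. A simple diagram is of limited use if the strengths must range over many orders of magnitude. The size of the weights is therefore a classical subject in the theory of neural networks. \citet{Hastad} showed that a threshold gate with $N$ inputs may need integer weights of size $N^{(1/2+o(1))N}$, and \citet{AlonVu} found the same growth in the inverses of binary matrices.

For cycles of binary patterns, the wiring diagram was studied by \citet{ZDO}. A cycle is an $N\times p$-matrix $\Sigma$ with entries $\pm1$, and it is admissible if some connectivity matrix $\bJ$ maps each column to the next one. In that case the pseudoinverse rule of \citet{Personnaz} provides such a matrix. The basic class in their classification consists of the simple minimal consecutive cycles, or simple MC-cycles. For these, the network is a feedforward chain, and the last neuron receives feedback with weights $a_1,\dots,a_N$. The dynamics of the resulting networks was investigated by \citet{ZDO2} and \citet{CK}.

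The connectivity matrices of minimal simple cycles worked out by \citet{ZDO} have entries $0$ and $\pm1$ only. It is natural to ask whether their structure theorem can be supplemented by a bound on the $a_i$, for instance a polynomial in $N$. In this paper we show that it cannot, and we find the bound that does hold: in the worst case the largest weight has
$$
\sqrt N\,\exp\Big(-\big(\tfrac1{\sqrt8}+o(1)\big)\sqrt{\log N\log\log N}\Big)
$$
digits.

Up to sign, the $a_i$ are the coefficients of a divisor of $x^p-1$. Coefficients of cyclotomic polynomials were estimated by \citet{Bateman} and \citet{Vaughan}, and those of arbitrary divisors of $x^p-1$ by \citet{PR}. These results do not decide which divisors come from \emph{binary} vectors. It turns out that this restriction changes the growth in terms of $N$, although it does not change the growth rate in terms of $p$ found by Pomerance and Ryan.

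Our approach links the restriction to a problem of Erd\H{o}s and Stein, who asked how many disjoint residue classes with distinct moduli $\le x$ there can be. After work of \citet{ES} and \citet{Croot}, \citet{BFV} constructed $x\exp(-(1+o(1))\sqrt{\log x\log\log x})$ such classes and conjectured this to be optimal. The conjecture was confirmed in 2026; see \citet{FS} for an account. Our cycles with large weights adapt the constructions in these papers, and the weights are estimated at a fifth root of unity, as in \citet{Vaughan}. The upper bound needs two further steps, because a binary vector of small rank is not given as a disjoint union of residue classes with small moduli. We show that it nevertheless determines classes with small overlap, and we prove the sharp Erd\H{o}s--Stein estimate for such classes. The proof does not use the result for disjoint classes.

Section 2 expresses the weights through cyclotomic polynomials and states the main theorem. Section 3 constructs cycles with large weights, and Section 4 proves the matching upper bound. Composite and non-consecutive cycles are treated in Section 5, and Section 6 discusses the scope of the results. Standard arithmetic estimates are collected in the appendix.

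\section{Pseudoinverse Learning Rule and Feedback Weights}
Throughout, $\ell$ denotes a prime, $\varphi$ and $\mu$ are the functions of Euler and M\"obius, and $\Phi_d$ is the $d$-th cyclotomic polynomial. We write $\tau(m)$ for the number of divisors of $m$, $\omega(m)$ for the number of distinct prime factors, and
$$
L(x)=\exp\sqrt{\log x\log\log x}.
$$

\subsection{Simple MC-Cycles}
We regard a binary row vector $\eta\in\{-1,1\}^p$ as a function on $\mathbb Z$ with period $p$. The cyclic permutation matrix $\bP$ acts by $(\eta\bP)(t)=\eta(t+1)$. The vectors $\eta\bP^i$ form the \emph{loop} of $\eta$, and $\rank(\eta)$ is the dimension of their span. We use the following terminology of \citet{ZDO}.

\begin{defn}
A binary $n\times p$-matrix $\Sigma$ is an \emph{admissible} cycle if
\begin{equation}\label{eq:trans}
\bJ\Sigma=\Sigma\bP
\end{equation}
has a real solution $\bJ$. The \emph{pseudoinverse rule} selects $\bJ=\Sigma\bP\Sigma^+$. A cycle is \emph{minimal simple} if its rows belong to one loop and form a basis of the span of that loop. It is a \emph{simple MC-cycle} if its rows are $\eta,\eta\bP,\dots,\eta\bP^{n-1}$ with $n=\rank(\eta)$.
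\end{defn}

The original definition also allows certain sign changes of the rows. These conjugate $\bJ$ by a diagonal sign matrix and do not affect the size of the weights, so we omit them.

Write $\eta(t)=\sum_{\rho^p=1}\hat\eta(\rho)\rho^t$, where $\hat\eta(\rho)=p^{-1}\sum_{t=0}^{p-1}\eta(t)\rho^{-t}$. Since $\eta$ is rational and the $\Phi_d$ are irreducible, whether $\hat\eta(\rho)$ vanishes depends only on the order of $\rho$.

\begin{defn}
The \emph{order set} $D(\eta)$ consists of the orders of the roots $\rho$ with $\hat\eta(\rho)\ne0$. The \emph{feedback polynomial} of $\eta$ is $Q_\eta=\prod_{d\in D(\eta)}\Phi_d$.
\end{defn}

The next statement is implicit in \citet[Section 5.1]{ZDO}; see also \citet{CK}.

\begin{prop}\label{prop:comp}
A polynomial $Q$ satisfies $\eta Q(\bP)=0$ if and only if $Q_\eta$ divides $Q$. In particular,
\begin{equation}\label{eq:rank}
n=\rank(\eta)=\sum_{d\in D(\eta)}\varphi(d).
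\end{equation}
For the simple MC-cycle of $\eta$, equation (\ref{eq:trans}) has the unique solution
$$
\bJ=\begin{pmatrix}0&1&&\\ \vdots&&\ddots&\\ 0&&&1\\ a_1&a_2&\cdots&a_n\end{pmatrix},
\qquad x^n-\sum_{i=1}^na_ix^{i-1}=Q_\eta(x).
$$
\end{prop}
\begin{proof}
The Fourier coefficients of $\eta Q(\bP)$ are $Q(\rho)\hat\eta(\rho)$, which proves the first claim. Hence the first $\deg Q_\eta$ loop vectors form a basis of the span of the loop. The $i$-th row of $\bJ$ lists the coordinates of $\eta\bP^i$ in this basis, and for $i=n$ these are given by $\eta Q_\eta(\bP)=0$.
\end{proof}

\begin{ex}
Let $p=18$ and
$$
\eta=(+,+,+,+,+,-,\ +,-,-,+,+,-,\ +,-,-,-,-,-).
$$
The three blocks add up to $(1,-1,1,-1,1,-1)+(2,0,-2,2,0,-2)$, so the divisors of $6$ in $D(\eta)$ are $2$ and $3$. Each of the functions $\eta(t)\pm\eta(t+9)$ takes different values at $t=0$ and $t=6$, so $9,18\in D(\eta)$. Thus
$$
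Q_\eta=(1+2x+2x^2+x^3)(1+x^6+x^{12}).
$$
The network has $15$ neurons, and six feedback weights equal $-2$.
\end{ex}

\subsection{Growth of the Weights}
\begin{defn}
Let $H(\eta)=\max_i|a_i|$. We denote by $W(N)$ the maximum of $H(\eta)$ over all binary vectors, of any length, with $\rank(\eta)\le N$.
\end{defn}

The weights are integers and $|a_1|=1$. Therefore $H(\eta)$ is also the ratio of the strongest to the weakest connection, and no common gain factor can reduce it. By Cauchy's estimate and the triangle inequality,
\begin{equation}\label{eq:sup}
H(\eta)\le\max_{|x|=1}|Q_\eta(x)|\le(\rank(\eta)+1)H(\eta).
\end{equation}

\begin{thm}\label{thm:main}
\textbf{(Growth of the Feedback Weights)} As $N\to\infty$,
$$
\log W(N)=\sqrt N\,L(N)^{-1/\sqrt8+o(1)}.
$$
\end{thm}

\begin{rem}
The upper bound fails for general products of distinct cyclotomic polynomials. The product $\prod_{\ell\le y}\Phi_\ell$ has degree $N\sim y^2/(2\log y)$, and its value at $1$ is $\prod_{\ell\le y}\ell$. The logarithm of its largest coefficient is thus asymptotic to $\sqrt{N\log N}$. Any proof of Theorem \ref{thm:main} must use that the patterns are binary.
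\end{rem}

\section{Cycles with Large Feedback Weights}
\subsection{Evaluation at Fifth Roots of Unity}
Let $\mathcal P$ be the set of odd primes congruent to $\pm2$ modulo $5$. Put $\gamma=(1+\sqrt5)/2$ and
$$
\kappa(\eta)=\sum_{d\in D(\eta)}(-2)^{\omega(d)}.
$$

\begin{lem}\label{lem:five}
If every $d\in D(\eta)$ is a product of distinct primes from $\mathcal P$, then
$$
\log H(\eta)\ge\tfrac12|\kappa(\eta)|\log\gamma-\log(\rank(\eta)+1).
$$
\end{lem}
\begin{proof}
Let $\zeta=\exp(2\pi\mathbf i/5)$ and $R(Q)=\log|Q(\zeta^2)/Q(\zeta)|$. If $e$ is a product of distinct primes from $\mathcal P$, then $e\equiv\pm1\pmod5$ when $\mu(e)=1$, and $e\equiv\pm2\pmod 5$ otherwise. Since $|\zeta^2-1|/|\zeta-1|=\gamma$, we get $R(x^e-1)=\mu(e)\log\gamma$. The formula $\Phi_d=\prod_{e\mid d}(x^e-1)^{\mu(d/e)}$ now gives, for $d\in D(\eta)$,
$$
R(\Phi_d)=\sum_{e\mid d}\mu(d/e)\mu(e)\log\gamma=(-2)^{\omega(d)}\log\gamma.
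$$
Hence $R(Q_\eta)=\kappa(\eta)\log\gamma$. Moreover, $|Q_\eta(\zeta)Q_\eta(\zeta^2)|^2$ is the norm of a nonzero algebraic integer, and so is at least $1$. It follows that one of $|Q_\eta(\zeta)|$ and $|Q_\eta(\zeta^2)|$ is at least $\gamma^{|\kappa(\eta)|/2}$. Apply (\ref{eq:sup}).
\end{proof}

Our vectors will equal $+$ on a disjoint union of residue classes $b_i\bmod m_i$, and $-$ elsewhere. Their length is any common multiple of the $m_i$. For such a vector,
\begin{equation}\label{eq:coef}
\hat\eta(\rho)=2\sum_{i:\ \rho^{m_i}=1}\frac{\rho^{-b_i}}{m_i}\qquad(\rho\ne1).
\end{equation}

\subsection{Weights and the Number of Neurons}
In the following construction the residue modulo each prime names the next prime. This device goes back to \citet{ES}, and the use of geometrically growing ranges of primes follows \citet{BFV}.

\begin{prop}\label{prop:tree}
Let $k\ge2$ and $w\ge w_0$ be integers with $w\ge3k\log w$, where $w_0\ge8$ is an absolute constant. Then there is a binary vector $\eta$ that satisfies the hypothesis of Lemma \ref{lem:five} and has
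$$
\rank(\eta)\le2^kw^{k^2},\qquad|\kappa(\eta)|\ge w^{k(k-1)/2}.
$$
\end{prop}
\begin{proof}
By the prime number theorem for progressions, $(y,2y]$ contains at least $y/(3\log y)$ primes of $\mathcal P$ once $y\ge w_0$. So we can choose disjoint sets
$$
\mathcal P_i\subset\mathcal P\cap(w^i,2w^i],\qquad|\mathcal P_i|=w^{i-1},\qquad1\le i\le k.
$$
Number the primes in each $\mathcal P_i$ from $1$ to $w^{i-1}$, and let $\iota(\ell)$ be the number given to $\ell$. Let $\mathcal G$ be the set of products $m=\ell_1\cdots\ell_k$ with $\ell_i\in\mathcal P_i$. It has $M=w^{k(k-1)/2}$ elements. For $m\in\mathcal G$ define $b_m$ by
$$
b_m\equiv\iota(\ell_{i+1})\pmod{\ell_i}\quad(1\le i<k),\qquad b_m\equiv0\pmod{\ell_k}.
$$
The prime $\ell_1$ is the same for all $m$, and $\iota(\ell_{i+1})\le w^i<\ell_i$. Thus an integer in the class $b_m\bmod m$ determines $\ell_2,\dots,\ell_k$ in turn, and the classes are disjoint. Let $\eta$ equal $+$ exactly on their union.

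By (\ref{eq:coef}), every element of $D(\eta)$ divides an element of $\mathcal G$. Hence (\ref{eq:rank}) gives
$$
\rank(\eta)\le\sum_{m\in\mathcal G}m\le M\,2^kw^{k(k+1)/2}=2^kw^{k^2}.
$$
If $\rho$ has order $m\in\mathcal G$, the sum (\ref{eq:coef}) has exactly one term, so $\mathcal G\subseteq D(\eta)$. These orders contribute $(-2)^kM$ to $\kappa(\eta)$. The sum of $2^{\omega(d)}$ over all $d$ that divide an element of $\mathcal G$, including the elements of $\mathcal G$, is
$$
\prod_{i=1}^k(1+2w^{i-1})\le2^kM\cdot\frac32\exp\frac1{2(w-1)}\le\frac74\,2^kM.
$$
The orders outside $\mathcal G$ therefore contribute at most $\frac34\,2^kM$ in absolute value, and $|\kappa(\eta)|\ge2^kM/4\ge M$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Fix $0<\delta<1$ and put
$$
k=\Big\lfloor(1-\delta)\sqrt{2\log N/\log\log N}\Big\rfloor,\qquad
w=\big\lfloor(2^{-k}N)^{1/k^2}\big\rfloor.
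$$
Then $\log w\sim(1-\delta)^{-2}\log k$. For large $N$, Proposition \ref{prop:tree} thus applies and gives a vector of rank at most $N$. Since $w\ge k$,
$$
w^{k^2}\ge2^{-k}N(1+1/w)^{-k^2}\ge6^{-k}N.
$$
Consequently,
\begin{align*}
\log|\kappa(\eta)|&\ge\frac12\Big(1-\frac1k\Big)(\log N-k\log6)\\
&=\frac12\log N-\Big(\frac1{\sqrt8\,(1-\delta)}+o(1)\Big)\log L(N).
\end{align*}
Apply Lemma \ref{lem:five} and let $\delta\to0$.
\end{proof}

\subsection{Weights and the Cycle Length}
Let $B(p)$ be the largest absolute value of a coefficient of a divisor of $x^p-1$ in $\mathbb Z[x]$. \citet{PR} proved that
\begin{equation}\label{eq:PR}
\limsup_{p\to\infty}\frac{\log\log B(p)}{\log p/\log\log p}=\log3.
\end{equation}
We show that feedback polynomials already attain this rate. The construction uses one additional prime to keep prescribed progressions apart.

\begin{lem}\label{lem:address}
Let $\ell_0$ be an odd prime, and let $d_1,\dots,d_r$, $1\le r<\ell_0$, be odd positive integers prime to $\ell_0$. Let $\eta(t)=+$ if and only if $t\equiv i\pmod{\ell_0}$ and $d_i\mid t$ for some $i$. Then $D(\eta)$ consists of the numbers $e$ and $\ell_0e$ for which $e$ divides some $d_i$.
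\end{lem}
\begin{proof}
The vector has an odd period, so its mean is nonzero and $1\in D(\eta)$. By (\ref{eq:coef}), it remains to consider $\rho=\theta\theta'\ne1$, where $\theta^{\ell_0}=1$ and the order $e$ of $\theta'$ divides some $d_i$. Then
$$
\hat\eta(\rho)=\frac2{\ell_0}\sum_{i:\ e\mid d_i}\frac{\theta^{-i}}{d_i}.
$$
This is positive if $\theta=1$. If $\theta\ne1$, it is nonzero because $\theta^{-1},\dots,\theta^{-(\ell_0-1)}$ are linearly independent over $\mathbb Q$.
\end{proof}

\begin{thm}\label{thm:length}
Let $W^*(p)$ be the maximum of $H(\eta)$ over binary vectors of length at most $p$. Then, as $p\to\infty$,
$$
\log W^*(p)=p^{(\log3+o(1))/\log\log p}.
$$
\end{thm}
\begin{proof}
The upper bound follows from (\ref{eq:PR}). Let $n_k$ be the product of the first $k$ primes in $\mathcal P$, and take $k$ maximal with $2^{k+1}n_k\le p$. Since $\log n_k\sim k\log k$, we have $k\sim\log p/\log\log p$. For large $k$ there is a prime $\ell_0\in\mathcal P\cap(2^k,2^{k+1}]$, and it does not divide $n_k$.

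For $0\le j\le k$, apply Lemma \ref{lem:address} to the divisors of $n_k$ with exactly $j$ prime factors. This gives a vector $\eta_j$ of length $\ell_0n_k\le p$ with
$$
\kappa(\eta_j)=-\sum_{i=0}^j\binom ki(-2)^i.
$$
The numbers $|\kappa(\eta_j)-\kappa(\eta_{j-1})|$, $1\le j\le k$, add up to $3^k-1$. Hence $|\kappa(\eta_j)|\ge(3^k-1)/(2k)$ for some $j$, and Lemma \ref{lem:five} gives $\log H(\eta_j)\ge3^{(1-o(1))k}$.
\end{proof}

\section{Upper Bound for the Feedback Weights}
\subsection{Residue Classes of a Binary Vector}
\begin{defn}
Residue classes $b_m\bmod m$, indexed by a finite set $\mathcal F$ of positive integers, have \emph{small overlap} if
$$
\sum_{m\in\mathcal F:\ t\equiv b_m\ (\mathrm{mod}\ m)}\tau(m)^{-3}\le1\qquad\text{for every }t\in\mathbb Z.
$$
\end{defn}

Disjoint classes with distinct moduli have this property. Let $\mathcal M(\eta)$ be the set of elements of $D(\eta)$ that are maximal under divisibility. The next proposition is the step that uses the two-valuedness of $\eta$. Its combination of integrality with Parseval's identity is familiar from the study of Boolean functions on the cube \citep[see][]{ODonnell}.

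\begin{prop}\label{prop:classes}
For every binary vector $\eta$ there are residue classes $b_m\bmod m$, $m\in\mathcal M(\eta)$, with small overlap.
\end{prop}
\begin{proof}
Let $p=\prod_\ell\ell^{v_\ell}$ be the length of $\eta$. For $1\le a\le v_\ell$ put $h(\ell,a)=\ell^{a-1}p/\ell^{v_\ell}$. A root $\rho$ of order $d\mid p$ satisfies $\rho^{h(\ell,a)}\ne1$ if and only if $\ell^a\mid d$. For $m\in\mathcal M(\eta)$ consider the integer vector
$$
\eta_m=\eta\prod_{\ell^a\|m}\big(I-\bP^{h(\ell,a)}\big).
$$
Its Fourier coefficient at a root of order $d$ is nonzero exactly when $d\in D(\eta)$ and $m\mid d$. By maximality, this means $d=m$. Thus $\eta_m$ is nonzero and has period $m$. Choose $b_m$ with $|\eta_m(b_m)|\ge1$.

Fix $t\in\mathbb Z$, and choose an exponent $\alpha_\ell\in\{1,\dots,v_\ell\}$ for each $\ell\mid p$. On the cube with one coordinate $\varepsilon_\ell\in\{0,1\}$ for each $\ell\mid p$, define
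$$
g(\varepsilon)=\eta\Big(t+\sum_\ell\varepsilon_\ell\,h(\ell,\alpha_\ell)\Big).
$$
For a set $S$ of coordinates, let $\hat g(S)$ be the mean of $g(\varepsilon)\prod_{\ell\in S}(-1)^{\varepsilon_\ell}$. Since $g=\pm1$, Parseval's identity gives $\sum_S\hat g(S)^2=1$.

Say that $m\in\mathcal M(\eta)$ \emph{matches} $\alpha$ if $m=\prod_{\ell\in S}\ell^{\alpha_\ell}$ for some $S$. In this case the signed sum of $g$ over the coordinates in $S$ equals $\eta_m\big(t+\sum_{\ell\notin S}\varepsilon_\ell h(\ell,\alpha_\ell)\big)$. This is $\eta_m(t)$, because $m\mid h(\ell,\alpha_\ell)$ for $\ell\notin S$. Hence $\hat g(S)=2^{-\omega(m)}\eta_m(t)$. Different matching $m$ have different sets $S$, so
$$
\sum_{m\text{ matches }\alpha,\ t\equiv b_m\ (\mathrm{mod}\ m)}4^{-\omega(m)}\le1.
$$
Now choose the $\alpha_\ell$ independently at random, giving each value $a\le v_\ell$ probability at least $1/(a(a+1))$. This is possible because these numbers sum to less than $1$. In the expectation of the last inequality, each $m$ with $t\equiv b_m\pmod m$ contributes at least
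$$
\prod_{\ell^a\|m}\frac1{4a(a+1)}\ge\prod_{\ell^a\|m}\frac1{(a+1)^3}=\tau(m)^{-3}.\qedhere
$$
\end{proof}

\subsection{Residue Classes with Small Overlap}
As in \citet{Croot}, we use the Chinese remainder theorem to find a few primes, one of which divides every modulus under consideration. Instead of fixing residues one prime at a time, we fix the residues at all small primes at once, and control the loss by a second moment.

\begin{thm}\label{thm:overlap}
\textbf{(Erd\H{o}s--Stein Bound for Small Overlap)} Let $\mathcal F$ be a set of integers in $[x,x^5]$ that carries residue classes with small overlap. Then, uniformly in $\mathcal F$ as $x\to\infty$,
$$
\sum_{m\in\mathcal F}\frac{\tau(m)^5}m\le L(x)^{-1+o(1)}.
$$
\end{thm}
\begin{proof}
Write $L=L(x)$, $X=x^5$ and $u=\sqrt{\log x}/\log\log x$. Fix $0<\delta<1/2$. By (\ref{eq:tau}), the moduli with $\tau(m)>L^\delta$ contribute at most
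$$
L^{-1}\sum_{m\le X}\frac{\tau(m)^{5+1/\delta}}m\le L^{-1+o(1)}.
$$
Remove them from $\mathcal F$. Then no integer lies in more than $L^{3\delta}$ of the classes. Since $\delta$ is arbitrary and $\tau(m)^5\le L^{5\delta}$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{m\in\mathcal F}\frac1m\le L^{-1+6\delta+o(1)}.
\end{equation}

For real $z\ge1$ and an integer $j\ge1$, let $\mathcal F(z,j)$ consist of the $m\in\mathcal F$ with at least $j$ distinct prime factors exceeding $z$. In steps (a) and (b) we show that, uniformly in $z$ and $j$,
\begin{equation}\label{eq:zj}
\sum_{m\in\mathcal F(z,j)}\frac1m\le\frac{L^{5\delta+o(1)}}{z\,u^{j-1}}.
\end{equation}

\noindent(a) Factor each $m\in\mathcal F(z,j)$ as $m=se$, where the prime factors of $s$ are at most $z$ and those of $e$ exceed $z$. Let $y$ be uniformly distributed modulo the least common multiple $s_0$ of all the $s$. For each $e$ that occurs, let $\nu_e(y)$ be the number of moduli $se\in\mathcal F(z,j)$ with this $e$ for which $y\equiv b_{se}\pmod s$. With sums running over these moduli, $\mathbb E\nu_e=\sum_s1/s$ and
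$$
\mathbb E\nu_e^2\le\sum_{s,s'}\frac{\gcd(s,s')}{ss'}
\le\sum_s\frac1s\sum_{c\mid s}\ \sum_{n\le X}\frac1n
\le L^\delta(1+\log X)\,\mathbb E\nu_e.
$$
In the middle step we wrote $s'=cn$ with $c=\gcd(s,s')$, and used that the $s'$ are distinct. The Cauchy--Schwarz inequality $(\mathbb E\nu_e)^2\le\Pr(\nu_e>0)\,\mathbb E\nu_e^2$ now gives $\mathbb E\nu_e\le L^{\delta+o(1)}\Pr(\nu_e>0)$. Setting $E(y)=\{e:\nu_e(y)>0\}$, we obtain
\begin{equation}\label{eq:avg}
\sum_{m\in\mathcal F(z,j)}\frac1m=\sum_e\frac{\mathbb E\nu_e}e\le L^{\delta+o(1)}\ \mathbb E\sum_{e\in E(y)}\frac1e.
\end{equation}

\noindent(b) Fix $y$, and take a maximal pairwise coprime family $e_1,\dots,e_r$ in $E(y)$. For each $i$ choose a modulus $s_ie_i$ counted by $\nu_{e_i}(y)$. The congruences
$$
t\equiv y\pmod{s_0},\qquad t\equiv b_{s_ie_i}\pmod{e_i}\quad(1\le i\le r)
$$
have a common solution. It lies in $r$ of the classes, so $r\le L^{3\delta}$. Hence at most $L^{4\delta}$ primes divide $e_1\cdots e_r$, and all of them exceed $z$. By maximality, every $e\in E(y)$ has the form $\ell n$, where $\ell$ is one of these primes and $\omega(n)\ge j-1$. Using (\ref{eq:omega}),
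$$
\sum_{e\in E(y)}\frac1e\le\frac{L^{4\delta}}{z\,u^{j-1}}\sum_{n\le X}\frac{u^{\omega(n)}}n
\le\frac{L^{4\delta}\exp\big(O(\sqrt{\log x})\big)}{z\,u^{j-1}}.
$$
Together with (\ref{eq:avg}), this proves (\ref{eq:zj}).

\medskip\noindent(c) Put $z_j=\max(1,L^{1-\delta}u^{1-j})$, and let $k=O(\log L)$ be the first index with $z_k=1$. By (\ref{eq:zj}), the union of the sets $\mathcal F(z_j,j)$, $j\le k$, contributes at most $L^{-1+6\delta+o(1)}$ to the sum in (\ref{eq:goal}).

Any other $m\in\mathcal F$ has fewer than $k$ distinct prime factors, and the $j$-th largest is at most $z_j$. Since $2\log u\sim\log\log x$,
$$
\sum_{\ell\mid m}\log\ell\le\sum_{j<k}\log z_j\le\log L+\frac{(1-\delta)^2\log^2L}{2\log u}=\big((1-\delta)^2+o(1)\big)\log x.
$$
For large $x$, therefore, $\prod_{\ell\mid m}\ell\le x^{1-\delta}$. The largest square dividing $m$ is at least $m/\prod_{\ell\mid m}\ell\ge x^\delta$. The sum of the reciprocals of these $m$ is at most
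$$
(1+\log X)\sum_{c\ge x^{\delta/2}}c^{-2}=O(x^{-\delta/2}\log x),
$$
and (\ref{eq:goal}) follows.
\end{proof}

\subsection{From Residue Classes to Weights}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $\rank(\eta)\le N$ and $\mathcal M=\mathcal M(\eta)$. By (\ref{eq:rank}) and (\ref{eq:phi}),
$$
\sum_{m\in\mathcal M}\frac m{\tau(m)}\le N,\qquad\max\mathcal M\le4N^2.
$$
Every element of $D(\eta)$ divides an element of $\mathcal M$. So (\ref{eq:sup}) and (\ref{eq:bateman}) give
\begin{equation}\label{eq:H}
\log H(\eta)\le\sum_{d\in D(\eta)}\tau(d)\log(d+1)\le\log(4N^2+1)\sum_{m\in\mathcal M}\tau(m)^2.
\end{equation}
Take $x=\sqrt N/L(N)$. Then $L(x)=L(N)^{1/\sqrt2+o(1)}$, and $4N^2\le x^5$ for large $N$. By (\ref{eq:tau}), the terms with $m<x$ contribute at most $x(\log x)^{O(1)}=\sqrt N\,L(N)^{-1+o(1)}$ to the last sum. For the other terms, the Cauchy--Schwarz inequality, Proposition \ref{prop:classes} and Theorem \ref{thm:overlap} yield
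$$
\sum_{m\in\mathcal M,\ m\ge x}\tau(m)^2
\le\sqrt N\,\Big(\sum_{m\in\mathcal M,\ m\ge x}\frac{\tau(m)^5}m\Big)^{1/2}
\le\sqrt N\,L(N)^{-1/\sqrt8+o(1)}.
$$
Substitution in (\ref{eq:H}) completes the proof.
\end{proof}

\begin{rem}
We have $|D(\eta)|\le\sum_{m\in\mathcal M}\tau(m)$, and the vector in Proposition \ref{prop:tree} has $|D(\eta)|\ge M$. Thus the largest number of cyclotomic factors of $Q_\eta$, over binary vectors of rank at most $N$, is also $\sqrt N\,L(N)^{-1/\sqrt8+o(1)}$.
\end{rem}

\section{Other Types of Cycles}
\subsection{Composite MC-Cycles}
Every MC-cycle in the sense of \citet{ZDO} is obtained by stacking simple MC-cycles of the same length. If it is inseparable, the solution of (\ref{eq:trans}) is not unique, and the pseudoinverse rule couples the clusters. This does not change the growth of the weights.

\begin{cor}
The formula of Theorem \ref{thm:main} also holds for the largest absolute value of an entry of $\Sigma\bP\Sigma^+$, taken over all simple, separable and inseparable MC-cycles with at most $N$ neurons.
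\end{cor}
\begin{proof}
Simple cycles give the lower bound. For any MC-cycle, let $\mathbf A$ be the block diagonal matrix whose blocks are given by Proposition \ref{prop:comp}. Then $\mathbf A\Sigma=\Sigma\bP$, so $\Sigma\bP\Sigma^+=\mathbf A\Sigma\Sigma^+$. The rows of $\mathbf A$ have Euclidean norm at most $\sqrt N\,W(N)$, and $\Sigma\Sigma^+$ is an orthogonal projection. Hence no entry of $\Sigma\bP\Sigma^+$ exceeds $\sqrt N\,W(N)$ in absolute value.
\end{proof}

\subsection{Minimal Non-consecutive Cycles}
In contrast, the upper bound does not survive gaps between the rows.

\begin{prop}\label{prop:gaps}
As $N\to\infty$, there are minimal simple cycles with at most $N$ neurons for which the unique solution of (\ref{eq:trans}) has an entry of size at least $2^{(1/15-o(1))N}$.
\end{prop}
\begin{proof}
Let $\ell_1<\ell_2<\ell_3$ be the three largest primes not exceeding $N/15$, so that $\ell_1\sim N/15$. Apply Lemma \ref{lem:address} with $\ell_0=5$ and $d_j=\ell_j$. Then $Q_\eta$ is the least common multiple of the three polynomials $x^{5\ell_j}-1$, and $\rank(\eta)\le N$.

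Let $v(i)\in\mathbb R^{5\ell_1}\oplus\mathbb R^{5\ell_2}\oplus\mathbb R^{5\ell_3}$ have a $1$ in position $i\bmod5\ell_j$ of the $j$-th summand, for $j=1,2,3$, and zeros elsewhere. By Proposition \ref{prop:comp}, the loop vectors $\eta\bP^i$ satisfy exactly the same linear relations as the $v(i)$. Write $[c_1,c_2,c_3]$ for the loop vector with $i\equiv1\pmod5$ and $i\equiv c_j\pmod{\ell_j}$.

Form a list that starts with $[0,0,0]$ and $[1,0,0]$, and continues with
$$
[c,c,0],\quad[c,0,c],\quad[c+1,c,c]\qquad\text{for }c=1,\dots,\ell_1-2.
$$
Each of the corresponding $v(i)$ uses a position not used earlier, so the list is linearly independent. Comparing positions also shows that
$$
[c+1,0,0]=2[c,0,0]+[c+1,c,c]-[c,c,0]-[c,0,c].
$$
By induction, $\sigma=[\ell_1-1,0,0]$ is a linear combination of the list in which $[1,0,0]$ has coefficient $2^{\ell_1-2}$.

Append $\sigma\bP^{-1}$ to the list. Its exponent $i$ is divisible by $5$, so independence is preserved. Complete the list with loop vectors to a basis of the span of the loop, and take this basis as the rows of $\Sigma$. The span is invariant under $\bP$, so (\ref{eq:trans}) has a unique solution $\bJ$. The row of $\bJ$ belonging to $\sigma\bP^{-1}$ lists the coordinates of $\sigma$, and one of them is $2^{\ell_1-2}$.
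\end{proof}

\section{Discussion and Conclusion}
We have determined the worst-case size of the weights in the chain networks of \citet{ZDO}. A simple MC-cycle with $N$ neurons needs at most $2N-1$ connections, but their strengths can differ by a factor $\exp(N^{1/2-o(1)})$. Theorem \ref{thm:main} identifies the leading term of the $o(1)$, including its constant. To this accuracy, no binary vector forces larger weights than a disjoint union of arithmetic progressions does. Consecutiveness, which was introduced to obtain a simple topology, also limits the weights: by Proposition \ref{prop:gaps}, they can be exponential in $N$ without it.

The lower bounds concern the exact condition (\ref{eq:trans}) on the given neurons. They make no claim about networks with additional neurons, about networks that only have to reproduce the signs of $\Sigma\bP$, or about the stability of retrieval. Indeed, if all $p$ shifts of $\eta$ are used as rows, a ring with unit weights satisfies (\ref{eq:trans}). It would be interesting to know how fast the necessary weights decrease as neurons are added to the minimal chain. For minimal simple cycles with gaps, Cramer's rule and Hadamard's inequality bound the weights by $N^{N/2}$, and we do not know whether they can grow faster than exponentially.

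\appendix
\section{Arithmetic Estimates}
Since $\varphi(m)\ge m/2^{\omega(m)}$ and $2^{\omega(m)}\le\tau(m)\le2\sqrt m$,
\begin{equation}\label{eq:phi}
\varphi(m)\ge m/\tau(m)\ge\sqrt m/2.
\end{equation}
Mertens' estimate $\sum_{\ell\le X}1/\ell=\log\log X+O(1)$ gives, for large $X$, fixed $A>0$ and uniformly in $u\ge1$,
\begin{align}
\sum_{n\le X}\frac{\tau(n)^A}n&\le\prod_{\ell\le X}\big(1+O_A(1/\ell)\big)\le(\log X)^{O_A(1)},\label{eq:tau}\\
\sum_{n\le X}\frac{u^{\omega(n)}}n&\le\prod_{\ell\le X}\Big(1+\frac u{\ell-1}\Big)\le\exp\big(u(\log\log X+O(1))\big).\label{eq:omega}
\end{align}
Finally, following \citet{Bateman}, expand $\Phi_d(x)=\pm\prod_{e\mid d}(1-x^e)^{\mu(d/e)}$ as a power series and truncate each factor after degree $d$. The absolute values of the coefficients of each truncated factor sum to at most $d+1$. As $\deg\Phi_d\le d$, it follows that
\begin{equation}\label{eq:bateman}
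\max_{|x|=1}|\Phi_d(x)|\le(d+1)^{\tau(d)}.
\end{equation}

\end{document}
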